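# A classification of law-dependent forward performance criteria for mean field portfolio control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify forward performance criteria that are functions of time and of the law of wealth. The market has random coefficients, and time is measured by the accumulated squared Sharpe ratio. Criteria are assumed to be monotone and right-continuous under the addition of cash, but need not be linear, concave or smooth. For nonnegative wealth we prove that, on laws with bounded support, they are exactly the attained maxima of an arbitrary welfare function over the risk sharings of a syndicate of CRRA investors. Under a bound on optimal leverage, we obtain a bijection with an explicit inverse, valid on all integrable laws. For real wealth, bounded optimal positions and criteria strictly increasing in sure wealth, the syndicate reduces to one CARA investor. The coherent criteria in that class are entropic value-at-risk and the worst case. The syndicate form of the initial condition remains necessary for criteria of the conditional law given a traded common noise. In our nonnegative-wealth models, neither power utility relative to the geometric mean nor rank-dependent utility with a nonlinear, continuous, strictly increasing distortion is an admissible initial condition.

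**Keywords:** Forward performance, Mean field stochastic optimal control, Widder's theorem, Law invariance, Relative performance

**JEL Classification:** G11, D81

## 1 Introduction

We ask which preferences over wealth distributions can be used consistently at every investment horizon. The model, given in full in Sect. 2, is as follows. A representative agent trades a bond and an assigned stock, and performance at time $t$ is a function $V(\mathcal L(X_t),t)$ of the law of wealth. This law may describe the risk of one investor or the cross-section of a population of independent agents. Performance must be nonincreasing under every strategy and constant under an optimal one.

For expected utility the answer is known. Musiela and Zariphopoulou [20] and Berrier, Rogers and Tehranchi [6] linearize the forward equation and apply Widder's theorem [23]. The admissible inverse marginal utilities on the half-line are mixtures of powers. Nadtochiy and Tehranchi [21] treat factor models through a linear Martin boundary. These arguments concern expected utility, that is, criteria that are linear in the law.

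Relative performance destroys this linearity. Following Lacker and Zariphopoulou [17], forward portfolio games were studied in [4, 10, 11]. Park [22] introduced measure dependent forward criteria and proposed to optimize them over McKean–Vlasov dynamics. After Definition 3 of that paper, he leaves open the description of the admissible initial conditions. The proofs of his Theorems 6 and 10 hold the population averages fixed while maximizing the drift, which is the optimality condition of a mean field game. In the control problem a change of strategy also changes the law [8]. We treat the control problem.

Other previous studies concern particular families of preferences. He, Strub and Zariphopoulou [13] characterize forward rank-dependent criteria under a definition that conditions on current information; see [3] for discrete time. Robust and recursive forward criteria are developed in [15] and [5]. Kupper and Schachermayer [16] show that law invariance and recursive time consistency lead to expected utility. Forward consistency is a weaker requirement, and we know of no earlier classification of general law-dependent criteria under it.

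Our main result, Theorem 10, concerns nonnegative wealth. Divide wealth among CRRA investors indexed by their risk tolerance $r\ge0$, and record their certainty equivalents, discounted by $e^{-rt/2}$, as a measure $\xi(dr)$. Let $\mathcal U_t(X)$ be the set of measures that wealth $X$ can provide. On laws with bounded support, and assuming right-continuity in cash, the forward criteria are exactly
$$V(X,t)=\max_{\xi\in\mathcal U_t(X)}\Phi(\xi).$$
Here $\Phi$ is any function for which the maxima are attained.

| | Previous studies [6, 20] | This study |
|---|---|---|
| Dependence on the law | linear | arbitrary |
| Regularity | smooth concave utility | right-continuity in cash |
| Parameter | a measure | a function of measures |
| Determined by the initial condition | yes | no (Remark 2) |

The main step is Theorem 9. It assigns a measure to every nonnegative integrable wealth process, optimal or not. Up to an arbitrarily small amount of cash, this measure decides exactly which random endowments can eventually reproduce the law of the process. The same method gives a bijective parametrization under bounded leverage (Theorem 11), the form of long-horizon limits of backward problems (Theorem 12), and a CARA counterpart for bounded positions (Theorem 4). For conditional laws given a common noise that enters the stock, we prove only a necessary condition, and only when that noise is traded (Theorem 13).

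We use Dybvig's price of a distribution [12], which Monin [18] connected with forward utilities, and Wilson's notion of a syndicate [24]. Representing a solution of a Bellman equation by limits along optimal paths is the idea of the max-plus Martin boundary [2]. Our work is to compute these limits on the space of laws. The results are also related in spirit to the characterization of monotone additive statistics in [19].

Sect. 2 sets up the model and proves two facts on the price of a law. Sect. 3 treats real wealth, Sect. 4 treats nonnegative wealth, and Sect. 5 concludes.

## 2 Underlying spaces and preliminaries

Let $W^0,W^1$ be independent Brownian motions in a filtration $(\mathcal F_t)$ satisfying the usual conditions, with $\mathcal F_0$ atomless. The discounted stock price satisfies
$$dS_t/S_t=\mu_t\,dt+\nu_t\,dW^1_t+\sigma_t\,dW^0_t .$$
The coefficients are progressively measurable and do not depend on the strategy. We assume that $\mu>0$, that $\Sigma=\nu^2+\sigma^2>0$, and that $A_t=\int_0^t\mu_u^2/\Sigma_u\,du$ is finite and tends to infinity.

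Put $\tau=A^{-1}$, $\mathcal G_t=\mathcal F_{\tau_t}$ and $B_t=\int_0^{\tau_t}(\mu/\Sigma)\,dS/S$. Then $B_t=W_t+t$ for a $(\mathcal G_t)$-Brownian motion $W$. If the amount $\pi$ is held in the stock, wealth in the new time satisfies
$$dX_t=\alpha_t\,dB_t,\qquad \alpha_t=(\pi\Sigma/\mu)_{\tau_t}.$$
We call $\alpha$ the *position*, and use this clock from now on.

**Definition 1** (Admissibility). Consider a wealth process $(X_t)_{t\ge s}$.

1. For *real wealth*, $\mathcal P$ is the set of laws with finite second moment. The process is admissible if $X_s\in L^2$ and $\mathbb E\int_s^t\alpha_u^2du<\infty$ for all $t$.
2. For *nonnegative wealth*, $\mathcal P$ is the set of laws on $[0,\infty)$ with finite mean. The process is admissible if $X_t\ge0$ and $\mathbb EX_t<\infty$ for all $t$.

In both cases $\mathcal P_b\subset\mathcal P$ denotes the laws with bounded support.

With $Z_{s,t}=\exp(-(B_t-B_s)+(t-s)/2)$, every admissible process satisfies
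$$\mathbb E[Z_{s,t}X_t\mid\mathcal G_s]\le X_s. \tag{1}$$
Conversely, let $f$ be nondecreasing and let $f(B_t-B_s)$ have its law in $\mathcal P$. This payoff is replicated by an admissible process from the initial wealth $\mathbb E[Z_{s,t}f(B_t-B_s)]$. For nonnegative wealth, integrability follows from $\mathbb E[Z_{u,t}f(B_t-B_s)]\le\mathbb Ef(B_t-B_s)$.

We write $\succeq$ for first-order stochastic dominance and $V(X,t)$ for $V(\mathcal L(X),t)$.

**Definition 2** (Forward criterion). A function $V:\mathcal P\times[0,\infty)\to[-\infty,\infty]$ is a forward criterion if:

1. $V(\cdot,t)$ is nondecreasing for $\succeq$.
2. $t\mapsto V(X_t,t)$ is nonincreasing for every admissible $X$.
3. For all $s\ge0$ and $m\in\mathcal P_b$, there is an admissible $X$ with $X_s\sim m$ for which $V(X_t,t)$ is constant. Such an $X$ is called *optimal*.

A function of laws is *cash-continuous* if its value at $X+\varepsilon$ tends to its value at $X$ as $\varepsilon\downarrow0$.

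**Remark 1.** A measure dependent utility $U(x,m,t)$ enters Definition 2 through $V(m,t)=\int U(x,m,t)\,m(dx)$. On the product space of [22], suppose that $\sigma=0$ and that $\mu,\nu$ are adapted to $W^0$. The clock is then deterministic given $W^0$, and Definition 2 describes the calendar-time criteria $V(\mathcal L(X_t\mid W^0),A_t)$.

A law $n$ is *reachable* at time $t$ from $(\chi,s)$ if some admissible process with $X_s\sim\chi$ has $\mathcal L(X_t)\succeq n$. In that case every forward criterion satisfies
$$V(\chi,s)\ge V(n,t). \tag{2}$$
Since only laws matter, endowments $\chi$ may be taken $\mathcal G_0$-measurable.

A *weight* is a strictly positive random variable with finitely many values. A *$\chi$-weight* is a weight that is a function of $\chi$. We write $\|w\|_p=(\mathbb Ew^p)^{1/p}$, $\|w\|_0=\exp\mathbb E\log w$ and $\|w\|_{-\infty}=\operatorname{ess\,inf}w$. Throughout, $g$ is a standard normal variable and $\bar N(x)=\mathbb P(g>x)$.

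For $T>0$, let $b=T+\sqrt T g$ and $Z=e^{-b+T/2}$. For $n\in\mathcal P$, let $f_{n,T}$ be the nondecreasing right-continuous function with $f_{n,T}(b)\sim n$. For a finite-valued $w\ge0$ independent of $b$, define
$$\psi_{n,T}(w)=\inf\{\mathbb E[wZY]:Y\sim n\},$$
where the infimum runs over all couplings of $Y$ with $(w,b)$. By the Hardy–Littlewood inequality, $\psi_{n,T}(1)=\mathbb E[Zf_{n,T}(b)]$, which is Dybvig's price of $n$.

**Proposition 1** (Reachability).

(a) *If $n$ is reachable at time $s+T$ from $(\chi,s)$, then $\mathbb E[w\chi]\ge\psi_{n,T}(w)$ for all $\chi$-weights.*

(b) *Suppose that $\psi_{n_k,T_k}(w)\to\Psi(w)\in\mathbb R$ for every weight. Let $\chi$ have its law in $\mathcal P_b$ and satisfy $\mathbb E[w\chi]\ge\Psi(w)$ for all $\chi$-weights. Let $\varepsilon>0$. For all large $k$ there is a payoff $Y\sim n_k$ with*
$$\mathbb E[Z_{s,s+T_k}Y\mid\mathcal G_s]\le\chi+\varepsilon .$$
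*It is a function of $\chi$ and $B_{s+T_k}-B_s$, nondecreasing in the latter. In particular, $n_k$ is reachable at time $s+T_k$ from $(\chi+\varepsilon,s)$.*

*Proof.* Part (a) follows from (1) and the monotonicity of $\psi_{n,T}$ in $n$.

For (b), round $\chi$ upwards by at most $\varepsilon/2$. This reduces the claim to the case where $\chi$ takes values $x_1,\dots,x_d$ with probabilities $p_i>0$. Identify functions of $\chi$ with vectors. Then $\psi_k=\psi_{n_k,T_k}$ is concave and positively homogeneous on $[0,\infty)^d$. By concavity it converges locally uniformly on $(0,\infty)^d$.

Let $K_k$ be the set of $y\in\mathbb R^d$ for which there is a decomposition $n_k=\sum p_in^i$ with $\psi_{n^i,T_k}(1)\le y_i$ for all $i$. This set is closed under increasing coordinates. It is convex, because the transport cost $\psi_{n,T}(1)$ is convex in $n$. The payoff equal to $f_{n^i,T_k}(b)$ on $\{\chi=x_i\}$ has law $n_k$. Hence the claim holds whenever $\chi+\varepsilon\in K_k$. The same payoff shows that $\mathbb E[wy]\ge\psi_k(w)$ for $y\in K_k$ and $w\ge0$.

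Suppose that $\chi+\varepsilon\notin K_k$ for infinitely many $k$. Separation gives $w_k\ge0$ with $\mathbb Ew_k=1$ such that, for every $a>0$,
$$\mathbb E[w_k\chi]+\varepsilon\le\psi_k(w_k)\le\psi_k(w_k+a)-a\psi_k(1).$$
Along a subsequence $w_k\to w$. Therefore
$$\mathbb E[w\chi]+\varepsilon\le\Psi(w+a)-a\Psi(1)\le\mathbb E[(w+a)\chi]-a\Psi(1).$$
Letting $a\downarrow0$ gives a contradiction. ∎

The next result is a Gaussian analogue of Breiman's lemma on the tail of a product [7].

**Proposition 2** (Quantile shift). *Let $w=e^{-\eta}$ be a weight independent of $b$. Define $d_T(r)$ by $\mathbb P(b+\eta>rT+d_T(r))=\mathbb P(b>rT)$. Then $\min\eta\le d_T\le\max\eta$, and*
$$\psi_{n,T}(w)=\mathbb E\big[Ze^{-d_T(b/T)}f_{n,T}(b)\big]. \tag{3}$$
*If $T_k\to\infty$ and $r_k\to r\in(-\infty,\infty]$, then $e^{-d_{T_k}(r_k)}\to\|w\|_{1-r}$.*

*Proof.* The bounds are immediate. The variable $b+d_T(b/T)$ is increasing in $b$ and has the law of $b+\eta$. Thus $Ze^{-d_T(b/T)}$ is decreasing in $b$ and has the law of $wZ$. The Hardy–Littlewood inequality gives (3).

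Dividing the equation for $d_T(r)$ by the density of $b$ at $rT$ gives
$$\mathbb E\int_0^{d_T(r)-\eta}e^{(1-r)y-y^2/(2T)}\,dy=0.$$
Let $d$ be a limit point of $d_{T_k}(r_k)$. If $r$ is finite, then $\mathbb E\int_0^{d-\eta}e^{(1-r)y}dy=0$, which says $e^{-d}=\|w\|_{1-r}$. If $r=\infty$ and $d<\max\eta$, the integral tends to $-\infty$ on $\{\eta=\max\eta\}$ and is bounded above elsewhere. This is impossible, so $e^{-d}=\min w$. ∎

## 3 CARA risk preferences

In this section wealth is real. For a risk tolerance $\delta>0$, put $C_\delta(X)=-\delta\log\mathbb Ee^{-X/\delta}$, and put $C_0(X)=\operatorname{ess\,inf}X$. Let $H(w)=\mathbb E[w\log w]$. For bounded $\chi$ and $\delta\ge0$, the Gibbs variational formula reads
$$C_\delta(\chi)=\inf\{\mathbb E[w\chi]+\delta H(w): w\text{ a }\chi\text{-weight},\ \mathbb Ew=1\}. \tag{4}$$

### 3.1 The long-horizon limit

**Proposition 3.** *Let $(X_t)_{t\ge s}$ have $X_s$ and $\alpha$ bounded by a constant, and put $m_t=\mathcal L(X_t)$. Suppose that $c_t=\psi_{m_t,t-s}(1)$ is bounded below. Then there are $\delta\ge0$, $c\in\mathbb R$ and $t_k\to\infty$ such that*
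$$\psi_{m_{t_k},t_k-u}(w)\to c+\delta u/2-\delta H(w)$$
*for every $u\ge0$ and every weight with $\mathbb Ew=1$.*

*Proof.* Write $T=t-s\ge1$ and $f=f_{m_t,T}$. We have $|X_t-\int_s^t\alpha\,dW|\le CT$ and $\mathbb P(\pm\int_s^t\alpha\,dW>x)\le e^{-x^2/(CT)}$. Comparing with Gaussian quantiles gives $|f(z)|\le C'(T+|z|)$.

Let $\varphi_T$ be the $N(0,T)$ density. Put $\rho_t(dz)=\varphi_T(z)\,df(z)$ and $\delta_t=\rho_t(\mathbb R)<\infty$. The bound on $f$ gives
$$\int_{|z|>\varepsilon T}e^{a|z|/T}\rho_t(dz)\to0\qquad(a,\varepsilon>0). \tag{5}$$

Fix $h\in\mathbb R$, and put $T'=T+h$ and $b'=T'+\sqrt{T'}g$. Then $f_{m_t,T'}(b')=f(b)$. Let $D=\exp(-b'+T'/2-d_{T'}(b'/T'))$. Since $\mathbb ED=\mathbb EZ=1$, formula (3) and Fubini's theorem give
$$\psi_{m_t,T'}(w)-c_t=\mathbb E[(D-Z)f(b)]=\int\mathbb E[D-Z;\,b>z]\,df(z).$$
Here $\mathbb E[Z;b>z]=\bar N(z/\sqrt T)$. Also $\{b>z\}=\{b'>z'\}$, where $z'=T'+\sqrt{T'/T}\,(z-T)$. Because $b'+d_{T'}(b'/T')$ has the law of $b'+\eta$, we obtain
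$$\mathbb E[D;b>z]=\mathbb E\Big[w\bar N\Big(\frac{z+\gamma}{\sqrt T}\Big)\Big],\qquad
\gamma=\sqrt T(\sqrt{T'}-\sqrt T)+\sqrt{\tfrac T{T'}}\,\big(d_{T'}(z'/T')-\eta\big).$$
Consequently
$$\psi_{m_t,T+h}(w)=c_t-\int k_T(z)\,\rho_t(dz),\qquad k_T(z)=\mathbb E\Big[w\int_0^\gamma e^{-yz/T-y^2/(2T)}dy\Big].$$
The variable $\gamma$ is uniformly bounded for large $T$, so $|k_T(z)|\le Ce^{C|z|/T}$. As $T\to\infty$ and $z/T\to0$, Proposition 2 gives $\gamma\to h/2-\eta$, and hence $k_T(z)\to h/2+H(w)$. By (5),
$$\psi_{m_t,T+h}(w)=c_t-\delta_t\big(h/2+H(w)\big)+o(1+\delta_t). \tag{6}$$

For $h=-1$ and $w=1$, the left side is at most $\mathbb EX_{s+1}$, by Proposition 1(a). Since $c_t$ is bounded below, $\delta_t$ stays bounded as $t\to\infty$. Also $c_t\le\mathbb EX_s$. Choose $t_k$ along which $\delta_t\to\delta$ and $c_t-\delta_ts/2\to c$, and take $h=s-u$ in (6). ∎

### 3.2 The mean field stochastic optimal control

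Our first classification says that the two numbers $(\delta,c)$ are all that a criterion can value.

**Theorem 4.** *Let $v:\mathcal P_b\times[0,\infty)\to\mathbb R$ be cash-continuous and strictly increasing on constants, at each time. The following are equivalent.*

(a) *$v$ is the restriction of a forward criterion whose optimal processes can be chosen with bounded positions.*

(b) *There is $\Phi:[0,\infty)\times\mathbb R\to[-\infty,\infty)$, nondecreasing in its second variable, such that*
$$v(\chi,t)=\max_{\delta\ge0}\Phi\big(\delta,\,C_\delta(\chi)-\delta t/2\big). \tag{7}$$

*For a maximizer $\delta$, the constant position $\alpha=\delta$, that is, the amount $\pi=\delta\mu/\Sigma$, is optimal.*

*Proof.* Assume (b). Define $V$ on $\mathcal P$ by (7), with a supremum in place of the maximum and with $\Phi(\delta,-\infty)=-\infty$. For admissible $X$ and $\delta>0$, Jensen's inequality and (1) give
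$$\mathbb E[e^{-X_t/\delta}\mid\mathcal G_s]=\mathbb E[Z_{s,t}e^{-X_t/\delta-\log Z_{s,t}}\mid\mathcal G_s]\ge e^{-X_s/\delta-(t-s)/2}.$$
Thus $C_\delta(X_t)-\delta t/2$ is nonincreasing. For $\delta=0$ this follows directly from (1). The quantity is constant when $\alpha=\delta$. This proves (a) and the last assertion.

Assume (a), and define
$$\Phi(\delta,c)=\inf\{v(\chi,u):\ u\ge0,\ \chi\text{ bounded},\ C_\delta(\chi)-\delta u/2\ge c\}. \tag{8}$$
Then $v$ is at least every term in (7). Let $X$ be optimal from $(m,s)$ with bounded position.

If $c_t$ were unbounded below, some $m_t$ would be reachable from a constant $x<\operatorname{ess\,inf}X_s$ at time $s$. Then (2) would give $v(x,s)\ge v(m,s)$, contradicting strict monotonicity on constants. So Proposition 3 supplies a pair $(\delta,c)$.

Proposition 1(a) and (4) give $C_\delta(X_s)-\delta s/2\ge c$. Now take any $(\chi,u)$ allowed in (8). By (4) and Proposition 1(b), $m_{t_k}$ is reachable at time $t_k$ from $(\chi+\varepsilon,u)$ for large $k$. Hence
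$$v(\chi+\varepsilon,u)\ge V(m_{t_k},t_k)=v(m,s).$$
Letting $\varepsilon\downarrow0$ gives $\Phi(\delta,c)\ge v(m,s)$. Thus (7) holds and $\delta$ is a maximizer. ∎

**Corollary 5.** *Let $v$ be real-valued, with $v(\chi+a,t)=v(\chi,t)+a$ for all $a\in\mathbb R$ and $t\ge0$. Then condition (a) of Theorem 4 holds if and only if*
$$v(\chi,t)=\max_{\delta\ge0}\{C_\delta(\chi)-\delta t/2-\beta(\delta)\}$$
*for some $\beta:[0,\infty)\to(-\infty,\infty]$. If every $v(\cdot,t)$ is also positively homogeneous, then (a) holds if and only if either $v(\chi,t)=\operatorname{ess\,inf}\chi$ or, for some $\kappa\in(0,\infty)$,*
$$v(\chi,t)=\max_{\delta\ge0}\{C_\delta(\chi)-\delta(\kappa+t/2)\}. \tag{9}$$

Formula (9) is minus the entropic value-at-risk [1] of the loss $-\chi$, at confidence level $1-e^{-\kappa-t/2}$.

*Proof.* Cash additivity and (8) give $\Phi(\delta,c)=c-\beta(\delta)$. Homogeneity and monotonicity give $\beta(0)=0$ and $\beta(\delta)=\kappa\delta$ for $\delta>0$. Since $v(0,0)=0$, we have $\kappa\in[0,\infty]$. The value $\kappa=0$ is impossible: $C_\delta(\chi)$ is strictly increasing in $\delta$ for nonconstant $\chi$, so no maximum would exist at $t=0$. Conversely, the maximum in (9) exists because $C_\delta(\chi)$ is bounded and continuous in $\delta$. ∎

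## 4 CRRA risk preferences

From now on wealth is nonnegative. Strategies are unrestricted beyond Definition 1, except where a leverage bound is stated.

### 4.1 The syndicate

An investor with relative risk tolerance $r\ge0$ has certainty equivalent $\Gamma_r(Y)=\|Y\|_{1-1/r}$, where $\Gamma_0=\operatorname{ess\,inf}$. This functional is concave, positively homogeneous and nondecreasing in $r$. For $w>0$ with all power moments finite, the reverse Hölder inequality is
$$\mathbb E[wY]\ge\|w\|_{1-r}\,\Gamma_r(Y). \tag{10}$$
The unique $Y$ with $\Gamma_r(Y)\ge1$ and $\mathbb E[wY]=\|w\|_{1-r}$ is
$$y_r(w)=(\|w\|_{1-r}/w)^r .$$
Let $\mathcal M$ be the set of measures $\xi$ on $[0,\infty)$ with $\int e^{ar}\xi(dr)<\infty$ for all $a$.

**Definition 3** (Feasibility). Let $X\ge0$ be integrable. A measure $\xi\in\mathcal M$ belongs to $\mathcal U_t(X)$ if there are jointly measurable *shares* $Y_r\ge0$ such that
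$$\int Y_r\,\xi(dr)\le X\quad\text{a.s.},\qquad \Gamma_r(Y_r)\ge e^{rt/2}\quad\text{for $\xi$-a.e. }r.$$

**Proposition 6** (Duality). *Let $\xi\in\mathcal M$ and $\zeta=e^{rt/2}\xi$. The following are equivalent.*

(a) *$\xi\in\mathcal U_t(X)$.*

(b) *$\mathbb E[wX]\ge\int\|w\|_{1-r}\,\zeta(dr)$ for all $X$-weights $w$.*

(c) *For every $\varepsilon>0$ there is an $X$-weight $w$ with $\int y_r(w)\,\zeta(dr)\le X+\varepsilon$.*

*The shares can be chosen to be functions of $X$. If $X$ is bounded, they can in addition be chosen with $Y_r\le e^{Cr}$ for all large $r$.*

*Proof.* By (10), each of (a) and (c) implies (b). In this proof we divide shares by $e^{rt/2}$, so that (a) reads $\int Y_r\,d\zeta\le X$ and $\Gamma_r(Y_r)\ge1$.

*Step 1: (b) implies (c) when $X$ is finite-valued.* On the open orthant of $X$-weights, consider
$$\mathbb E[wX]-\int\|w\|_{1-r}\,\zeta(dr)+\varepsilon\,\mathbb E[w-\log w].$$
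By (b), this function tends to $+\infty$ at the boundary and at infinity. It therefore has a minimizer. The $L^2$-gradient of $\|w\|_{1-r}$ is $y_r(w)\le(\max w/\min w)^r$, so we may differentiate under the integral. At the minimizer,
$$\int y_r(w)\,\zeta(dr)=X+\varepsilon-\varepsilon/w .$$

*Step 2: (b) implies (a).* Let $X_k$ be the conditional expectations of $X$ on finite $\sigma$-fields increasing to $\sigma(X)$. Each $X_k$ satisfies (b). Step 1 gives weights $w_k$ with $\int y_r(w_k)\,d\zeta\le X_k+1/k$.

Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge almost everywhere in $[0,\infty]$ [9, Lemma A1.1]. Apply this to $y_r(w_k)$ under $\mathcal L(X)\otimes\zeta$. Call the combinations $Y^k_r$ and their limit $Y_r$. Concavity gives $\Gamma_r(Y_r^k)\ge1$.

Fatou's lemma gives $\int Y_r\,d\zeta\le X$, and also $\liminf_k\mathbb EY_r^k<\infty$ for $\zeta$-a.e. $r$. Moreover, $\Gamma_r$ is upper semicontinuous along a.s. convergent sequences that are bounded in $L^1$. For $r=0$ this is immediate, and for $0<r<1$ it is Fatou's lemma. For $r\ge1$ one also uses the uniform integrability of $Y^{1-1/r}$ or $\log^+Y$. Hence $\Gamma_r(Y_r)\ge1$ for $\zeta$-a.e. $r$.

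Now let $X\le N$. The growth bound is trivial if $\zeta$ has bounded support. Otherwise choose $R$ with $a=\zeta([1,R])>0$, and put $L=\max\{1,(N+1)/a\}$. At each sample point, some $r'\in[1,R]$ has $y_{r'}(w_k)\le L$. Since $y_r(w_k)^{1/r}$ is nonincreasing in $r$, we get $y_r(w_k)\le L^r$ for $r\ge R$. This bound passes to $Y_r$.

*Step 3: (a) implies (c).* For $N\ge\zeta([0,\infty))$, let $Y_r^N$ equal $Y_r$ on $\{X\le N\}$ and $1$ elsewhere. Then $\int Y_r^N\,d\zeta\le X\wedge N$. Put $e_r^N=(1-\Gamma_r(Y_r^N))^+\le1$. For $\zeta$-a.e. $r$ we have $e_r^N\to0$: this follows from dominated convergence when $r>0$, and $e_0^N=0$. Superadditivity gives $\Gamma_r(Y_r^N+e_r^N)\ge1$.

Thus $\xi$ is feasible for $X\wedge N+\int e_r^N\,d\zeta$. Take $N$ large and round upwards. Then $\xi$ is feasible for a finite-valued function of $X$ that is at most $X+\varepsilon/2$. Apply Step 1 to that function. ∎

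By (b), $\mathcal U_t(X)$ depends only on the law of $X$. It increases with $\succeq$, and it contains every measure smaller than one of its elements.

Put $G^r_{s,t}=\exp(r(B_t-B_s)-r^2(t-s)/2)$. This is the growth factor of the Merton portfolio with risk tolerance $r$.

**Proposition 7.**

(a) *For admissible $X$, the sets $\mathcal U_t(X_t)$ are nonincreasing in $t$.*

(b) *Let $\xi\in\mathcal U_s(\chi)$, with shares chosen as in Proposition 6. Suppose that $\chi$ is bounded or that $\xi$ has bounded support. Then*
$$X_t=\chi+\int Y_r(G^r_{s,t}-1)\,\xi(dr),\qquad \alpha_t=\int rY_rG^r_{s,t}\,\xi(dr) \tag{11}$$
*is admissible, and $\xi\in\mathcal U_t(X_t)$ for all $t\ge s$.*

*Proof.* Let $\xi\in\mathcal U_t(X_t)$ and let $w$ be an $X_s$-weight. We have $\|Z_{s,t}\|_{1-r}=e^{-r(t-s)/2}$. By (1), (10) and independence,
$$\mathbb E[wX_s]\ge\int\|wZ_{s,t}\|_{1-r}e^{rt/2}\xi(dr)=\int\|w\|_{1-r}e^{rs/2}\xi(dr).$$
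Proposition 6 gives (a).

In (b), $\int e^{ar}\mathbb EY_r\,\xi(dr)$ is finite for every $a$. Thus Itô's formula applies to (11). The process is nonnegative, and it is integrable because $\mathbb EG^r_{s,t}=e^{r(t-s)}$. Finally, $\Gamma_r(Y_rG^r_{s,t})=\Gamma_r(Y_r)e^{r(t-s)/2}\ge e^{rt/2}$. ∎

### 4.2 The long-horizon limit

We split the price of a law according to the realized return $b/T$. Define the *price measure*
$$\zeta_{n,T}(E)=\mathbb E[Zf_{n,T}(b);\ b/T\in E].$$
Its total mass is $\psi_{n,T}(1)$. We regard it as a measure on the compact space $[-\infty,\infty]$.

**Proposition 8.** *Suppose that $T_k\to\infty$ and that $\zeta_{n_k,T_k}$ converges weakly to a finite measure $\zeta$. Then $\zeta$ is carried by $[0,\infty]$, and*
$$\psi_{n_k,T_k}(w)\to\int\|w\|_{1-r}\,\zeta(dr),\qquad \zeta_{n_k,T_k+h}\to e^{-rh/2}\zeta$$
*for every weight $w$ and every $h>0$. The last measure has no mass at $\infty$.*

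*Proof.* Under $Z\,d\mathbb P$, the variable $b$ is $N(0,T)$. Since $f_{n,T}$ is nonnegative and nondecreasing, $f_{n,T}(0)\le2\psi_{n,T}(1)$. Therefore
$$\zeta_{n,T}([-\infty,-\varepsilon])\le2\psi_{n,T}(1)\,\bar N(\varepsilon\sqrt T). \tag{12}$$
This proves the assertion about the support.

By (3), $\psi_{n,T}(w)=\int e^{-d_T}\,d\zeta_{n,T}$. The integrands are uniformly bounded. By Proposition 2 they converge to $\|w\|_{1-r}$ uniformly for $r\ge-1$. This gives the first limit.

Write $f_{n,T}(b)=q(g)$, where $q$ is nondecreasing and does not depend on $T$. Then $\psi_{n,T}(1)=\mathbb Eq(g-\sqrt T)$ is nonincreasing in $T$. So (12) also controls $\zeta_{n_k,T_k+h}$, and it suffices to use continuous test functions $\phi$ that vanish on $[-\infty,-1]$. Put $a_T=\sqrt T(\sqrt{T+h}-\sqrt T)$. Expressing both price measures through $g$ gives
$$\int\phi\,d\zeta_{n,T+h}=\int\phi\Big(1+(r-1)\sqrt{\tfrac T{T+h}}\Big)e^{-a_T(r-1)-h/2}\,\zeta_{n,T}(dr).$$
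Since $a_T\to h/2$, the integrand converges uniformly to $\phi(r)e^{-rh/2}$. ∎

**Theorem 9** (Spectrum of a wealth process). *Let $(X_t)_{t\ge s}$ be admissible or, more generally, adapted, nonnegative, integrable and subject to (1). Put $m_t=\mathcal L(X_t)$. As $t\to\infty$, the measures $\zeta_{m_t,t}$ converge weakly to a measure $\xi_X\in\mathcal M$. It has the following properties.*

(a) $\displaystyle\bigcap_{t\ge s}\mathcal U_t(X_t)=\{\xi\in\mathcal M:\xi\le\xi_X\}$.

(b) *Let $u\ge0$ and let $\chi\ge0$ be integrable. Then $\xi_X\in\mathcal U_u(\chi)$ if and only if, for every $\varepsilon>0$ and all sufficiently large $t$, the law $m_t$ is reachable at time $t$ from $(\chi+\varepsilon,u)$.*

*Proof.* For $t>u\ge s$, the mass of $\zeta_{m_t,t-u}$ is at most $\mathbb EX_u$, by (1). From any sequence $t\to\infty$, extract a subsequence along which $\zeta_{m_t,t-j}$ has a limit $\zeta^j$ for every integer $j\ge s$.

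By Proposition 8, $\zeta_{m_t,t-u}$ then converges for every $u\ge0$. Its limit is $\zeta^u=e^{-r(j-u)/2}\zeta^j$ for any such $j>u$. No $\zeta^u$ charges $\infty$, so $\zeta^u=e^{ru/2}\xi$ with $\xi=\zeta^0$. All these measures are finite, and hence $\xi\in\mathcal M$. Along the subsequence,
$$\psi_{m_t,t-u}(w)\to\int\|w\|_{1-r}e^{ru/2}\,\xi(dr). \tag{13}$$
For $u\ge s$ and an $X_u$-weight $w$, the left side is at most $\mathbb E[wX_u]$. Proposition 6 gives $\xi\in\mathcal U_u(X_u)$.

Conversely, suppose that $\xi'\in\mathcal U_t(X_t)$ for all $t\ge s$. Let $\phi$ be continuous and strictly positive on $[-\infty,\infty]$, and take $T=t$. Apply (10) to shares of $f_{m_t,t}(b)$, with $w=Z\phi(b/t)$. Tilting by $Z^{1-r}$ moves the mean of $b$ to $rt$. Therefore
$$\int\phi\,d\zeta_{m_t,t}\ge\int e^{rt/2}\|Z\phi(b/t)\|_{1-r}\,\xi'(dr)=\int\big\|\phi(r+g/\sqrt t)\big\|_{1-r}\,\xi'(dr).$$
Dominated convergence gives $\int\phi\,d\xi\ge\int\phi\,d\xi'$, and so $\xi'\le\xi$.

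Thus $\xi$ is the largest element of the intersection in (a), and it does not depend on the subsequence. This proves the convergence, part (a), and (13) along all $t\to\infty$.

For (b), let $\xi_X\in\mathcal U_u(\chi)$. By Proposition 6(c), $\xi_X$ is feasible at time $u$ for a finite-valued $\chi'\le\chi+\varepsilon/2$. Apply Proposition 1(b) to $\chi'$, using (13), and keep the remaining wealth in the bond. For the converse, combine Proposition 1(a) with (13), let $\varepsilon\downarrow0$, and use Proposition 6(b). ∎

### 4.3 The mean field stochastic optimal control

We can now prove the classification for nonnegative wealth.

**Theorem 10.** *A cash-continuous function $v:\mathcal P_b\times[0,\infty)\to[-\infty,\infty]$ is the restriction of a forward criterion if and only if there is $\Phi:\mathcal M\to[-\infty,\infty]$ such that*
$$v(\chi,t)=\max_{\xi\in\mathcal U_t(\chi)}\Phi(\xi) \tag{14}$$
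*for all bounded $\chi\ge0$ and all $t\ge0$, the maximum being attained. For any maximizer, the portfolio (11) is optimal.*

*Proof.* Given (14), put $V(\chi,t)=\sup_{\mathcal U_t(\chi)}\Phi$ for all integrable $\chi\ge0$. This function is monotone. Proposition 7(a) gives condition 2 of Definition 2. Proposition 7(b), applied to a maximizer, gives condition 3.

Conversely, let $v$ be the restriction of a forward criterion $V$. Define
$$\Phi(\xi)=\inf\{v(\chi,u):\ u\ge0,\ \chi\text{ bounded},\ \xi\in\mathcal U_u(\chi)\}. \tag{15}$$
Then $v(\chi,t)\ge\Phi(\xi)$ for every $\xi\in\mathcal U_t(\chi)$.

Let $X$ be optimal from $(m,s)$. By Theorem 9(a), $\xi_X\in\mathcal U_s(X_s)$. Whenever $\xi_X\in\mathcal U_u(\chi)$, Theorem 9(b) and (2) give
$$v(\chi+\varepsilon,u)\ge V(X_t,t)=v(m,s)$$
for large $t$. Letting $\varepsilon\downarrow0$ and taking the infimum gives $\Phi(\xi_X)\ge v(m,s)$. ∎

Under a bound on optimal leverage, attainment is automatic and $\Phi$ is unique. Fix $R\ge1$. Let $\mathcal M_R$ be the finite measures on $[0,R]$, with the weak topology. Let $\mathcal V_R$ be the set of forward criteria that are cash-continuous on all of $\mathcal P$ and have, from every $(m,s)\in\mathcal P\times[0,\infty)$, an optimal process with $|\alpha|\le RX$. Competing strategies remain unrestricted.

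**Theorem 11.** *The formula*
$$V^\Phi(\chi,t)=\max\{\Phi(\xi):\xi\in\mathcal U_t(\chi)\cap\mathcal M_R\}$$
*defines a bijection from the nondecreasing upper semicontinuous functions $\Phi:\mathcal M_R\to[-\infty,\infty]$ onto $\mathcal V_R$. For every admissible $X$,*
$$V^\Phi(X_t,t)\downarrow\Phi(\xi_X|_{[0,R]})\qquad\text{as }t\to\infty. \tag{16}$$
*In particular, the inverse map is $\Phi(\xi)=\lim_{t\to\infty}V\big(\int G^r_{0,t}\,\xi(dr),\,t\big)$.*

*Proof.* By Proposition 6(b), the set $\mathcal U_t(\chi)\cap\mathcal M_R$ is nonempty and compact, so the maximum exists. The same condition gives $\bigcap_{\varepsilon>0}\mathcal U_t(\chi+\varepsilon)=\mathcal U_t(\chi)$.

The maxima of an upper semicontinuous function over decreasing compact sets converge to its maximum over their intersection. This proves cash-continuity and, with Theorem 9(a), formula (16). Proposition 7 shows that $V^\Phi\in\mathcal V_R$.

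The variable $\int G^r_{0,t}\,\xi(dr)$ is a nondecreasing function of $B_t$. Its price measure is the convolution of $\xi$ with $N(0,1/t)$, so the process has spectrum $\xi$. This gives the inversion formula and injectivity.

For surjectivity, take $V\in\mathcal V_R$. Define $\Phi$ by (15), now with $V$ in place of $v$ and with all integrable $\chi$. It is nondecreasing. Suppose that $\xi_k\to\xi$ in $\mathcal M_R$ and $\xi\in\mathcal U_u(\chi)$. By Proposition 6(c) and the continuity of $r\mapsto y_r(w)$, we have $\xi_k\in\mathcal U_u(\chi+\varepsilon)$ for large $k$. Cash-continuity now shows that $\Phi$ is upper semicontinuous on $\mathcal M_R$.

As in Theorem 10, $V\ge V^\Phi$, and $V(X_s,s)=\Phi(\xi_X)$ for every optimal $X$. It remains to show that $|\alpha|\le RX$ implies $\xi_X\in\mathcal M_R$.

Suppose that $r_0>R$ is in the support of $\xi_X$. Take $R<r_1<r_0<r_2$, and put $a=\xi_X([r_1,r_2])>0$. Feasibility and the reverse Minkowski inequality give
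$$\Gamma_{r_2}(X_t)\ge ae^{r_1t/2}.$$
On the other hand, put $p=1-1/r_2\in(0,1)$ and write $\alpha=\ell X$ with $|\ell|\le R$. The drift of $X^p$ is $pX^p(\ell-\ell^2/(2r_2))$, which is largest at $\ell=R$. Hence
$$\Gamma_{r_2}(X_t)\le\Gamma_{r_2}(X_s)\,e^{(R-R^2/(2r_2))(t-s)}.$$
It follows that $r_1/2\le R-R^2/(2r_2)$. Letting $r_1,r_2\to r_0$ gives $(r_0-R)^2\le0$, a contradiction. ∎

**Remark 2.** Three choices of $\Phi$ illustrate the theorem.

1. Let $\Phi(\xi)=\sum_ja_j\,\xi(\{r_j\})^{p_j}/p_j$ be a finite sum, with $a_j>0$, distinct $r_j>0$ and $p_j=1-1/r_j\ne0$. Then $V^\Phi$ is the expected value of a sup-convolution of forward power utilities, as in [20].
2. For $\xi_0\neq0$ in $\mathcal M_R$, let $\Phi(\xi)=\max\{c:c\xi_0\le\xi\}$. Then $V^\Phi$ is positively homogeneous. From sure wealth at time zero, it is optimal to buy and hold the mixture of Merton portfolios proportional to $\xi_0$. So homothetic preferences need not invest a constant multiple of $\mu/\Sigma$.
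3. The criteria $\max\{e^{-t}\Gamma_2(\chi),\,ae^{-t/2}\Gamma_1(\chi)\}$, for $0\le a\le1$, are distinct but have the same initial condition $\Gamma_2$. The determining datum is the function $\Phi$ at infinite time.

The next theorem links the forward and backward approaches. It does not assume that optimal strategies exist, and for this reason it allows a risk-neutral member $r=\infty$.

**Theorem 12.** *Let $T_k\to\infty$, and let $J_k:\mathcal P\to[-\infty,\infty]$ be arbitrary. Put*
$$v_k(\chi)=\sup\{J_k(n):n\text{ is reachable at time }T_k\text{ from }(\chi,0)\}.$$
*Suppose that $v_k\to v$ pointwise on $\mathcal P_b$, with $v$ cash-continuous. Then there is a function $\Phi$ such that $v(\chi)=\max\Phi(\zeta)$ on $\mathcal P_b$. The maximum runs over the finite measures $\zeta$ on $[0,\infty]$ that satisfy*
$$\mathbb E[w\chi]\ge\int\|w\|_{1-r}\,\zeta(dr)\quad\text{for all $\chi$-weights }w. \tag{17}$$

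*Proof.* Let $\Phi(\zeta)$ be the infimum of $v(\chi')$ over all bounded $\chi'\ge0$ satisfying (17). Given $\chi$, choose reachable laws $n_k$ with $J_k(n_k)\to v(\chi)$. Their price measures have mass at most $\mathbb E\chi$, so a subsequence converges to some $\zeta$. By Propositions 1(a) and 8, the pair $(\chi,\zeta)$ satisfies (17).

If $(\chi',\zeta)$ also satisfies (17), Proposition 1(b) gives $v_k(\chi'+\varepsilon)\ge J_k(n_k)$ for large $k$ in the subsequence. Hence $v(\chi')\ge v(\chi)$, and $\Phi(\zeta)=v(\chi)$. ∎

### 4.4 Traded common noise

We now let the criterion depend on the conditional law given the common noise, and on that noise itself in an arbitrary way.

Let $\Omega=\Omega^0\times\Omega^1$, with the product measure and the natural filtration. The space $\Omega^0$ carries $W^0$. The space $\Omega^1=[0,1]^2\times C([0,\infty))$ carries $W$ and two independent uniform variables $U_1,U_2$ known at time zero. An index exposed to $W^0$ is traded, and the Sharpe ratio of the hedged stock is one:
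$$dX_t=\alpha_t\,dB_t+\alpha^0_t\,(dW^0_t+\mu^0_t\,dt).$$
Here $\mu^0$ is bounded and progressively measurable on $\Omega^0$. Let $Z^0$ be the stochastic exponential of $-\int\mu^0dW^0$, and let $\mathbb E^0$ denote integration over $\Omega^0$. In this subsection, $X$ is admissible if $X\ge0$ and $\mathbb E[Z^0_tX_t]<\infty$ for all $t$.

**Theorem 13.** *Let $V(m,t,\omega^0)$ be nondecreasing in $m$, with a deterministic initial condition $v$ that is cash-continuous on $\mathcal P_b$. Suppose that for every admissible $X$ with bounded $X_0$, the expectation below is defined and*
$$\mathbb E^0\,V(\mathcal L(X_t\mid W^0),t,\cdot)\le v(X_0).$$
*Suppose also that from each bounded initial law, some admissible process gives equality for all $t$. Then there is $\Phi:\mathcal M\to[-\infty,\infty]$ with*
$$v(\chi)=\max_{\xi\in\mathcal U_0(\chi)}\Phi(\xi)\qquad\text{on }\mathcal P_b. \tag{18}$$

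*Proof.* Define $\Phi$ by (15) with $u=0$ only. Let $X$ give equality, and put $\bar X_t=\mathbb E^0[Z^0_tX_t]$. Since $Z_t^0Z_{0,t}X_t$ is a supermartingale, $\bar X$ satisfies (1) on $\Omega^1$. By Theorem 9 it has a spectrum $\xi\in\mathcal U_0(X_0)$. It suffices to prove that $v(\chi+\varepsilon)\ge v(X_0)$ whenever $\chi$ is bounded and $\xi\in\mathcal U_0(\chi)$.

Realize $\chi$ as a function of $U_1$. By (13) and Proposition 1(b), for large $t$ there is $Y=Y(\chi,B_t)$, nondecreasing in $B_t$, with the law of $\bar X_t$ and with price at most $\chi+\varepsilon$.

Use $U_2$ to sample from the conditional law of $\omega^1$ given $\bar X_t=Y$ [14, Theorem 6.10]. This gives a measure-preserving map $\Theta=\Theta(Y,U_2)$ of $\Omega^1$ with $\bar X_t\circ\Theta=Y$. Define the claim
$$\tilde X(\omega^0,\omega^1)=X_t(\omega^0,\Theta(\omega^1)).$$
It is known at time $t$, and it has the same conditional law given $W^0$ as $X_t$. Moreover, $\mathbb E^0[Z^0_t\tilde X]=Y$, so its price is at most $\chi+\varepsilon$.

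Both Brownian motions are traded, so $\tilde X$ is replicated by some process $X'$. This process is admissible, because $\mathbb E[Z^0_uX'_u]=\mathbb E[Z_{u,t}Y]\le\mathbb EY$ for $u\le t$. Keep the surplus in the bond. Monotonicity then gives
$$v(\chi+\varepsilon)\ge\mathbb E^0V(\mathcal L(X_t\mid W^0),t,\cdot)=v(X_0).\qquad∎$$

### 4.5 Relative performance criteria

Representation (18) can be tested on lotteries with three outcomes.

**Proposition 14.** *Let $v$ satisfy (18). Let $\chi$ take values $0<x_1<\dots<x_d$ with probabilities $p_i>0$, where $d\ge2$. Let $F(y)$ be the value of $v$ when the outcomes are changed to $y_1,\dots,y_d$. Suppose that $F$ is differentiable at $x$, with $\partial_iF(x)=p_iw_i>0$. Then there is $\tilde\xi\in\mathcal M$ with*
$$x_i=\int w_i^{-r}\,\tilde\xi(dr),\qquad i=1,\dots,d.$$
*In particular, $w_1>\dots>w_d$, and the points $(\log x_i,\log w_i)$ lie on the graph of a convex function.*

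*Proof.* Let $\xi$ be a maximizer at $\chi$, with shares $Y_r$ that are functions of $\chi$. Put $y^*=\int y_r(w)\,\xi(dr)$. By concavity of $\Gamma_r$, the measure $\xi$ is feasible along the segment from $\chi$ to $y^*$. Thus $F\ge F(x)$ on that segment, and $\mathbb E[wy^*]\ge\mathbb E[w\chi]$. With (10), this gives
$$\int\|w\|_{1-r}\,d\xi\ge\mathbb E[w\chi]\ge\int\mathbb E[wY_r]\,d\xi\ge\int\|w\|_{1-r}\,d\xi .$$
Equality holds throughout. Hence $Y_r=y_r(w)$ for $\xi$-a.e. $r$, and $\chi=y^*$. Take $\tilde\xi=\|w\|_{1-r}^r\,\xi$.

The function $z\mapsto\log\int e^{-rz}\tilde\xi(dr)$ is convex. It is nonconstant, and therefore strictly decreasing. So its inverse is convex and strictly decreasing. ∎

**Corollary 15.** *Let $v$ be the initial condition of a criterion in Theorem 10 or Theorem 13.*

(a) *Let $p<1$, $p\ne0$, $\theta\in(0,1]$ and $\lambda=\exp\mathbb E\log\chi$. There is no open interval $I\subset(0,\infty)$ such that*
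$$v(\chi)=\tfrac1p\,\mathbb E\big[(\lambda^{-\theta}\chi)^p\big]$$
*for all three-point lotteries with values in $I$.*

(b) *Suppose that on positive three-point lotteries*
$$v(\chi)=\sum_iu(x_i)\big[D(\mathbb P(\chi\ge x_i))-D(\mathbb P(\chi>x_i))\big],$$
*where $u\in C^1$, $u'>0$, and $D$ is an increasing homeomorphism of $[0,1]$. Then $D$ is the identity.*

*Proof.* In (a), $w_i$ is a fixed positive multiple of $(x_i^p-a)/x_i$, where $a=\theta\,\mathbb E\chi^p>0$. If $\theta=1$, some $w_i$ is negative, which contradicts monotonicity. If $\theta<1$, all $w_i$ are positive when the outcomes are close together. But $z\mapsto\log(e^{pz}-a)-z$ is strictly concave, which contradicts Proposition 14.

In (b), $w_i=u'(x_i)s_i$, where $s_i>0$ is the slope of $D$ over the corresponding probability interval. Proposition 14 gives
$$0<\frac{\log(w_2/w_3)}{\log(x_3/x_2)}\le\frac{\log(w_1/w_2)}{\log(x_2/x_1)}.$$
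Letting $x_3\downarrow x_2$ yields $s_2=s_3$. This says that $D(p_2+p_3)/(p_2+p_3)=D(p_3)/p_3$. Thus $D$ is linear on $(0,1)$, and continuity makes it the identity. ∎

**Remark 3.** The functional in (a) is the population average of the power initial condition in [22], with constant preference parameters. It supports a forward mean field game equilibrium [11], but it supports no criterion of the kinds considered here once the benchmark is also controlled. Part (b) is consistent with [13]. There, optimization restarts from known wealth, whereas a McKean–Vlasov problem restarts from a law.

## 5 Conclusion

We have classified the cash-continuous forward criteria of the unconditional law of wealth, in the Sharpe-ratio clock and on laws with bounded support. For nonnegative wealth, they are the attained welfare maxima of syndicates of CRRA investors. Each has an optimal strategy that divides wealth once among Merton portfolios and then holds them. For real wealth, bounded optimal positions and strict monotonicity in sure wealth, one CARA investor suffices.

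We have not treated conditional laws when an untraded common noise enters the stock, real wealth with unbounded optimal positions, or the $n$-agent game.
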